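# Learning Conjunctions of Horn Clauses: A Proof by Hindsight

Claude

*Autonomous unpublished manuscript*

**Abstract.** A short proof is given of the theorem of Angluin, Frazier and Pitt that a Horn sentence with $m$ clauses over $n$ variables can be identified exactly with $O(mn)$ equivalence queries and $O(m^2n)$ membership queries, in time $\tilde O(m^2n^2)$. The difficulty in this theorem is to show that the learner never stores more than $m$ negative examples. Earlier proofs carry a relation among the stored examples through every update, by induction and case analysis. The present proof inspects a single round: the one in which a stored example lost the consequent of a clause that it now violates.

**Keywords.** Horn sentences, exact identification, query learning, simplified proofs

## 1. The problem

In the model of Angluin (1988), a learner must identify an unknown Boolean formula by asking for its value on chosen assignments and by proposing hypotheses, which are either accepted or refuted with a counterexample. Angluin, Frazier and Pitt (1992) showed that Horn sentences can be learned efficiently in this way. By their main result (their Theorem 2), the algorithm HORN1 identifies any Horn sentence with $m$ clauses over $n$ variables in time¹ $\tilde O(m^2n^2)$, with $O(mn)$ equivalence queries and $O(m^2n)$ membership queries.

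The algorithm keeps a list of negative examples, which it shrinks by intersection. The bounds follow by counting once the list is known to have at most $m$ entries. The original proof establishes this for a slower algorithm, HORN. After three lemmas on intersections and a lemma on which entry is refined, it proves an invariant about pairs of entries by induction on the run. There are separate cases for appending an entry, refining the later entry of a pair, and refining the earlier one, and the second case divides again. The conclusion is then transferred to HORN1. Blum, Koudijs, Ozaki and Touileb (2023) follow the same inductive plan in their extension to Horn envelopes.

The analysis was revisited by Balcázar (2005) and by Arias and Balcázar (2008, 2011). The last of these papers gives a simpler validation of the algorithm and shows that its output is the canonical Guigues–Duquenne basis. That approach also rests on an inductively maintained relation between pairs of entries: a positive example lies between their intersection and the later entry.²

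This paper removes the induction and its cases. Suppose that an entry violates a target clause *now*. The counterexample that deleted the consequent from this entry must have violated the same clause, and the choice made by the algorithm in that one round already shows that no earlier entry contains the antecedent. All we need to know about the other rounds is that sets never grow. The argument applies directly to HORN1. It uses no closure operator or canonical basis, and needs no separate treatment of clauses without a positive literal.

The contribution is this way of arguing. The algorithm is that of Angluin, Frazier and Pitt, in the set notation used by Borchmann, Hanika and Obiedkov (2018). The statement of our Lemma 2 is the first invariant in Lemma 5 of the original paper. Our Lemma 1, and its use to show that an entry is eligible for refinement, are the observations behind Lemma 4 there. Everything needed is proved below.

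Section 2 fixes notation, and Section 3 gives the algorithm and a sample run. Section 4 contains the whole proof. Section 5 draws one further consequence.

## 2. Preliminaries

### 2.1. Horn sentences

Let $V$ be a set of $n$ variables, and let $U=V\cup\{\mathbf F\}$, where $\mathbf F$ is the constant "false."

**Definition 1.** A *Horn clause* is an implication $a\Rightarrow c$ with *antecedent* $a\subseteq V$, read as a conjunction, and *consequent* $c\in U$. A *Horn sentence* is a finite conjunction of such clauses. For $A\subseteq V$ and $B\subseteq U$, the *meta-clause* $A\Rightarrow B$ abbreviates the conjunction of the clauses $A\Rightarrow c$ with $c\in B$.

### 2.2. Positive and negative examples

**Definition 2.** An *example* is a truth assignment, identified with the set $x\subseteq V$ of its true variables. It *violates* $a\Rightarrow c$ if $a\subseteq x$ and $c\notin x$. Accordingly, it violates $A\Rightarrow B$ if $A\subseteq x$ and $B\not\subseteq x$.

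Fix a target Horn sentence $H_*$ with $m$ clauses. An example is *negative* if it violates a clause of $H_*$, and *positive* otherwise. No example contains $\mathbf F$.

### 2.3. The learning protocol

The learner is given $V$. A *membership query* reveals whether a chosen example is positive. An *equivalence query* submits a Horn sentence $H$. The reply is "yes" if $H$ is equivalent to $H_*$. Otherwise it is an arbitrary *counterexample*, that is, an example satisfying exactly one of $H$ and $H_*$. As in the original theorem, hypotheses are written as conjunctions of meta-clauses.³

## 3. The algorithm HORN1

### 3.1. Description of HORN1

The algorithm (Figure 1) keeps a list of pairs of sets $(A_1,B_1),\dots,(A_k,B_k)$. Its hypothesis is

$$H=\bigwedge_{i=1}^k (A_i\Rightarrow B_i).$$

```
1  k := 0
2  WHILE the equivalence query on H returns a counterexample x DO
3     IF x violates H THEN                        /* x is positive */
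4        B_i := B_i ∩ x for every i such that x violates A_i ⇒ B_i
5     ELSE                                        /* x is negative */
6        j := the least i ≤ k such that A_i ⊈ x and A_i ∩ x is negative
7        IF there is no such i THEN (k := k+1; j := k; A_j := U; B_j := U)
8        A_j := A_j ∩ x
9  RETURN H
```

*Figure 1.* The algorithm HORN1. Line 6 makes at most $k$ membership queries.

A *round* is one execution of lines 3–8. Statements about the list refer to moments between rounds. Three facts can be read from the figure.

* Every set $A_i$ or $B_i$ starts as $U$ and never grows.
* Every round deletes an element from some set, since $B_i\not\subseteq x$ in line 4 and $A_j\not\subseteq x$ in line 8.
* Every $A_j$ is a negative example, since line 8 assigns to it either $x$ itself or a set found negative in line 6.

### 3.2. An example run of HORN1

Let $V=\{p,q,r\}$ and $H_*=(p\Rightarrow r)\wedge(q\Rightarrow r)$. With sets written as strings, one complete run is the following.

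| Round | Counterexample | List after the round |
|---|---|---|
| 1 | $pq$, negative | $(pq,U)$ |
| 2 | $p$, negative | $(p,U)$ |
| 3 | $q$, negative | $(p,U),\ (q,U)$ |
| 4 | $pr$, positive | $(p,pr),\ (q,U)$ |
| 5 | $qr$, positive | $(p,pr),\ (q,qr)$ |

The clause $q\Rightarrow r$ is violated first by $A_1$, then by no entry, and then by $A_2$. Thus the correspondence between clauses and entries can change during a run. The proof avoids following these changes by fixing a clause and looking back.

## 4. Correctness and running time

Each of the two lemmas is proved by asking which counterexample deleted $c$.

**Lemma 1.** *If $a\Rightarrow c$ is a clause of $H_*$ and $a\subseteq A_i$, then $c\in B_i$.*

**Proof:** Otherwise line 4 once deleted $c$ from $B_i$, using a positive example $x$ with $c\notin x$. This $x$ contained the value of $A_i$ at that time, and hence contained $a$. So a positive example violates $a\Rightarrow c$, which is impossible. □

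**Lemma 2.** *If $A_j$ violates a clause $a\Rightarrow c$ of $H_*$, then $j$ is the least index $i$ with $a\subseteq A_i$.*

**Proof:** We have $a\subseteq A_j$ and $c\notin A_j$. Consider the round in which line 8 deleted $c$ from $A_j$, and let $x$ be its counterexample. Then $c\notin x$. Also $a\subseteq x$, because $A_j$ has been a subset of $x$ ever since.

Suppose that $a\subseteq A_i$ for some $i<j$. Pair $i$ was already in the list when that round began, with some value $(A,B)$, and $a\subseteq A$ because sets never grow. Hence $A\cap x$ violates $a\Rightarrow c$ and is negative. By Lemma 1, applied at that time, $c\in B$, so $B\not\subseteq x$. Since $x$ satisfied the hypothesis, which included $A\Rightarrow B$, it follows that $A\not\subseteq x$. Thus $i$ met both conditions of line 6, and the round could not have chosen the larger index $j$. □

**Theorem 1** (Angluin, Frazier and Pitt). *Let $m,n\ge1$. For every target Horn sentence with $m$ clauses over $n$ variables, and every choice of counterexamples, HORN1 returns an equivalent Horn sentence. It makes at most $2m(n+1)+1$ equivalence queries and at most $m^2(n+1)$ membership queries, and runs in time $\tilde O(m^2n^2)$.*

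**Proof:** Each $A_j$ violates some clause of $H_*$, and by Lemma 2 that clause determines $j$. Hence $k\le m$ throughout the run.

Each set starts with $n+1$ elements. Every negative counterexample deletes an element from some $A_i$, and every positive one deletes an element from some $B_i$. So there are at most $m(n+1)$ counterexamples of each kind. The algorithm therefore receives the answer "yes" within $2m(n+1)+1$ equivalence queries, and its output is then correct. Only negative counterexamples cause membership queries, at most $m$ each.

Store the sets as bit vectors. A round, including the writing of its queries, takes $O(m)$ operations on vectors of length $n+1$. There are $O(mn)$ rounds, so the total time is $\tilde O(m^2n^2)$. □

## 5. Conclusions

The bound on the length of the list needs only one round of history for each entry. The same argument also recovers, at no extra cost, the minimality of the output proved by Arias and Balcázar (2011).

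**Corollary 1.** *No conjunction of meta-clauses equivalent to $H_*$ has fewer meta-clauses than the output of HORN1.*

**Proof:** Expand an equivalent conjunction of $t$ meta-clauses into a Horn sentence with at most $t$ distinct antecedents. The run is equally a run with this sentence as target. In Lemma 2 the antecedent alone determines $j$, so $k\le t$. □

## Notes

1. Logarithmic factors are suppressed in $\tilde O$. Time is measured on a random-access machine, and the work of answering queries is not charged to the learner.
2. This description rests on recollection of those papers and on the partial summary in Hellerstein and Kletenik (2011, Section 5.1), rather than on a line-by-line comparison.
3. The time bound also holds if the oracle reads a list of ordinary Horn clauses that the learner maintains in place. Keep one clause $A_i\Rightarrow c$ for each $c\in B_i$, with its antecedent stored as a bit vector. Creating the clauses of a new pair costs $\tilde O(n^2)$, and each later deletion from $A_i$ or $B_i$ costs $\tilde O(n)$. The extra time is $\tilde O(mn^2)$ in all.

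## References

Angluin, D. (1988). Queries and concept learning. *Machine Learning*, *2*, 319–342.

Angluin, D., Frazier, M., & Pitt, L. (1992). Learning conjunctions of Horn clauses. *Machine Learning*, *9*, 147–164.

Arias, M., & Balcázar, J.L. (2008). Query learning and certificates in lattices. In *Algorithmic Learning Theory (ALT 2008)*. Springer.

Arias, M., & Balcázar, J.L. (2011). Construction and learnability of canonical Horn formulas. *Machine Learning*, *85*, 273–297.

Balcázar, J.L. (2005). Query learning of Horn formulas revisited. Presented at *Computability in Europe*, Amsterdam.

Blum, S., Koudijs, R., Ozaki, A., & Touileb, S. (2023). *Learning Horn envelopes via queries from large language models*. arXiv:2305.12143.

Borchmann, D., Hanika, T., & Obiedkov, S. (2018). *Probably approximately correct learning of Horn envelopes from queries*. arXiv:1807.06149.

Hellerstein, L., & Kletenik, D. (2011). *On the gap between ess(f) and cnf_size(f)*. arXiv:1106.4247.
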